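# A Logarithmic Law for Envelope Detectors in Task-Based Quantization of Smooth Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** A task-based quantizer processes its measurements in the analog domain, digitizes the result with a few low-resolution analog-to-digital converters (ADCs), and estimates a hidden task vector. With unlimited non-linear processing and delay, it can approach the indirect distortion-rate function (iDRF). This work determines how many envelope detectors that takes, for memoryless sources, squared error, and noiseless networks in which linear combiners and delay elements are free. Under smoothness, non-degeneracy and growth conditions on the source, $\Theta(\log(1/\varepsilon))$ detectors per time slot are necessary and sufficient to come within $\varepsilon$ of the iDRF. For jointly Gaussian tasks with $r$ modes above the reverse water-filling level, we also allow polynomial operators of arbitrary degree, with $p$ inputs per slot in total. If $p<r$, the number of detectors needed as $\varepsilon\to0$ is $(r-p)\log(1/\varepsilon)$ up to universal constant factors. If $p\ge r$, a bounded number closes the gap. The lower bounds hold at every blocklength and apply to all encoders built from adaptive threshold comparisons and unlimited digital computation. The upper bounds use long delays and a large dynamic range.

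## I. Introduction

The power drawn by an ADC grows rapidly with its resolution [2], so wideband sensing and communication systems can often afford only a few bits per sample. Task-based quantization spends these bits on the quantity to be estimated, by designing an analog stage, the ADCs and a digital estimator together. The original framework uses a linear analog stage [3].

Temprana Alonso, Shirani, Bernardo and Eldar [1] added delay elements, polynomial operators and envelope detectors to this stage, motivated by circuits in which the non-linear components draw much less power than an ADC [4]. They showed that polynomials of unrestricted degree, together with unrestricted delay, approach the iDRF, which is the limit for all codes of the same rate [5]. Their results for limited non-linear hardware concern scalar measurements without delay. The case for non-linear processing, however, depends on its cost. It is therefore important to know whether a fixed amount of hardware per sample can approach the iDRF and, if it cannot, how fast the hardware must grow.

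This work answers both questions for networks of envelope detectors under squared error. There are three results.

1. For jointly Gaussian tasks with $r$ active modes and $p<r$ polynomial inputs per slot, a gap of $\varepsilon\to0$ takes $\Theta((r-p)\log(1/\varepsilon))$ detectors per slot. The gap can be closed with finitely many detectors per slot exactly when $p\ge r$ (Theorem 1).
2. Without polynomial operators, the $\Theta(\log(1/\varepsilon))$ law also holds for non-Gaussian measurements and non-linear tasks, under conditions (A1) and (A2) below (Theorem 2).
3. Any digital block code applied after uniform scalar quantization can be emulated in front of the ADCs, at a cost per slot that does not depend on the length of the code. For measurements with finitely many values, finitely many detectors per slot therefore close the gap (Theorem 3).

The converse is the main contribution. It applies to linear decision trees, so it also covers ReLU networks with arbitrary depth and weights, adaptive-threshold receivers [6], and successive-approximation ADCs followed by any digital processor. In particular, no sequence of such encoders making $O(\ell)$ comparisons on blocks of length $\ell$ attains the distortion-rate function of a Gaussian source at a positive rate.

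Polar constructions approach the rate-distortion limit with quasi-linear complexity [7], [8], and trained neural compressors have been observed to perform no better than scalar quantizers on Gaussian sequences [9]. Superlinear lower bounds based on counting connected components [10] are known for *exact* quantization with prescribed codebooks [11]. We know of no earlier superlinear bound for linear decision trees that assumes only near-optimal *average* distortion and leaves the codebook free.

The closest geometric precedent is due to Rademacher and Vempala [12]. They showed that the squared norm has variance $\Omega(k/\log k)$ on a unit-volume polytope in $\mathbb R^k$ with polynomially many facets and polynomial radius, and they deduced query lower bounds for volume computation. Our converse also rests on the dispersion of mass in polyhedra. It needs a variance of order $k$, with no logarithmic loss, under exponentially tilted measures. We prove such a bound using two standard tools, the Dikin barrier metric [14] and the Bochner identity (see, e.g., [15]). We connect it to distortion through the dual form of the rate-distortion problem [13]. The achievability proof adapts mass production of Boolean functions [16], [17], and uses sorting networks [18] and known ReLU techniques for sorting and bit extraction [19], [20].

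*Notation:* We write $[\ell]=\{1,\dots,\ell\}$ and $u_+=\max(u,0)$. The Euclidean norm is $|\cdot|$, and $\preceq$ is the positive semidefinite order. Mutual information and relative entropy $\mathrm{KL}$ are in nats. Unless called universal, positive constants $c,C$ may depend on the source, the ADC parameters and $p$. They never depend on the blocklength or the code.

## II. Problem Formulation

**Task and Measurement Vectors:** The pairs $(S_j,X_j)$, $j\in[\ell]$, are independent copies of $(S,X)\in\mathbb R^n\times\mathbb R^m$, where $\mathbb E|S|^2<\infty$. Only the block $\mathbf X=(X_1,\dots,X_\ell)$ is observed. Let $T(x)=\mathbb E[S\mid X=x]$.

**Analog Processing Network:** Delay elements make the $m\ell$ coordinates of $\mathbf X$ available as signals. The network then adds signals one at a time, using two kinds of components.

- An *envelope detector* outputs $|u|$, where $u$ is any affine combination of earlier signals.
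- A *polynomial operator* with $i$ *ports* outputs a polynomial, of any degree, in $i$ such affine combinations.

An $(s,p)$-network has at most $s\ell$ envelope detectors and at most $p\ell$ ports in total. Since $u_+=(u+|u|)/2$, an $(s,0)$-network is a ReLU network with at most $s\ell$ units and arbitrary skip connections. A network can be run causally by storing one block while the previous one is processed, as in [1].

**ADC Module:** There are $n_q\ge1$ ADCs with $\kappa\ge2$ levels. Over a block, they quantize $n_q\ell$ affine combinations of the signals, with thresholds chosen by the designer. We put
$$R=n_q\ln\kappa,\qquad b_q=n_q\lceil\log_2\kappa\rceil .$$

**Digital Processing and Distortion:** An arbitrary decoder maps the ADC outputs to estimates $Y_1,\dots,Y_\ell$. By orthogonality,
$$\mathbb E|S_j-Y_j|^2=\mathbb E|S-T(X)|^2+\mathbb E|T(X_j)-Y_j|^2 .$$
The iDRF equals $\mathbb E|S-T(X)|^2+D(R)$, where
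$$D(R)=\inf\{\mathbb E|T(X)-Y|^2:\ I(X;Y)\le R\}.$$
The *gap* of a system is its excess distortion over the iDRF, namely
$$\frac1\ell\sum_{j=1}^\ell\mathbb E|T(X_j)-Y_j|^2-D(R)\ \ge\ 0 .$$

**System Objective:** Let $\Delta(s,p)$ be the infimum of the gap over all blocklengths, $(s,p)$-networks, thresholds and decoders. We wish to determine
$$s^*(\varepsilon,p)=\inf\{s\ge0:\ \Delta(s,p)\le\varepsilon\}.$$

**Adaptive Encoders:** The converses are proved in a stronger model. An *adaptive encoder* repeatedly selects an affine function of $\mathbf X$, by a measurable rule that depends on the earlier answers. In a *comparison*, it learns whether the function is non-negative. In a *readout*, it learns the exact value. It finally sends one of $e^{\ell R}$ indices to the decoder. Without readouts, this is a linear decision tree. We let the rule stop rather than exceed its budgets, so it is defined even on inconsistent sequences of answers.

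An $(s,p)$-network and its ADCs can be simulated with at most $(s+b_q)\ell$ comparisons and $p\ell$ readouts. To see this, process the components in order. Given the answers so far, each earlier signal is a known affine function of $\mathbf X$. One comparison preserves this property at an envelope detector, and one readout per port preserves it at a polynomial operator. Each ADC output is then found by bisection.

## III. An Illustrative Gaussian Example

Consider the example of [1], in which a standard Gaussian task is observed in independent Gaussian noise and $n_q=\kappa=2$. Then $D(R)=\operatorname{Var}(T(X))/16$. The results of Section IV give the following conclusions, each with unlimited delay.

*1) Scenario 1. Linear Combiners.* The gap is bounded away from zero. The numerical study in [1] found little benefit from one delay element, and no number of delay elements closes the gap.

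*2) Scenario 2. Envelope Detectors.* With $s$ detectors per slot, the gap decays exponentially in $s$, and no faster.

*3) Scenario 3. Polynomial Operators.* One port and four detectors per slot make the gap arbitrarily small. With $0.99$ ports per slot, no finite number of detectors per slot does so, whatever the degrees of the polynomials.

*4) Scenario 4. Adaptive Thresholds.* A successive-approximation ADC followed by a digital code reaches gap $\varepsilon$ with $(\frac12+o(1))\log_2(1/\varepsilon)$ comparisons per slot. Every linear decision tree needs $(\frac14-o(1))\log_2(1/\varepsilon)$ comparisons per slot, although only two bits per slot are kept.

The intuition is that the cells of a nearly optimal code must behave like high-dimensional balls, on which the squared distance to a suitable center hardly fluctuates. An encoder with $O(\ell)$ comparisons assembles its cells from $e^{O(\ell)}$ polyhedra with $O(\ell)$ facets each. On these polyhedra, the squared distance has average variance at least of order $\ell$. This costs a constant amount of distortion per slot.

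## IV. Fundamental Hardware Limits in Task-Based Quantization

### A. Envelope Detectors and Polynomial Operators for Gaussian Tasks

Let $(S,X)$ be jointly Gaussian with $T(X)$ non-constant, and let $\omega_1\ge\omega_2\ge\cdots$ be the eigenvalues of the covariance matrix of $T(X)$. Reverse water-filling [21] gives a level $\omega>0$ such that
$$R=\frac12\sum_{i=1}^r\ln\frac{\omega_i}{\omega},\qquad D(R)=r\omega+\sum_{i>r}\omega_i,\qquad r=\#\{i:\omega_i>\omega\}.\tag{1}$$
We call the first $r$ modes *active*.

**Theorem 1.** *Consider a jointly Gaussian setup with $r\ge1$ active modes.*

*(a) Fix $0\le p<r$. There is $c>0$ such that, at every blocklength $\ell$, every adaptive encoder with at most $L$ comparisons and $p\ell$ readouts has, with any decoder, gap at least*
$$c\,t^{-12}\,16^{-t},\qquad\text{where } t=\max\Big\{2,\ \frac{L}{(r-p)\ell}\Big\}.$$

*(b) Fix $0\le p<r$. With a universal constant $C_0$, as $\varepsilon\to0$,*
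$$\Big(\frac14-o(1)\Big)(r-p)\log_2\frac1\varepsilon\ \le\ s^*(\varepsilon,p)\ \le\ \Big(\frac{C_0}2+o(1)\Big)(r-p)\log_2\frac1\varepsilon .$$

*(c) If $p\ge r$, then $\Delta(2b_q,p)=0$.*

The order of the cost is thus set by the number of active modes, however many measurements are taken. Part (a) also shows that a linear decision tree with gap at most $\ell^{-a}$, for fixed $a>0$, has depth at least $(ar/4-o(1))\,\ell\log_2\ell$. Dithering does not avoid the bound, since it holds for each value of an independent dither.

The proof of (a) has three steps. A small gap forces an information density to have small variance given the encoder's answers, after a mild change of measure (Lemma 1). This variance is large unless the source is typically very close to facets in almost all directions (Lemma 2). A determinant estimate excludes the latter possibility (Lemma 3). Appendix A proves the lemmas, and Appendix B proves the theorem.

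### B. Envelope Detectors for General Tasks

We use one local condition and one global condition.

**(A1)** There is a non-empty connected open set $\mathcal O\subseteq\mathbb R^m$ on which $X$ has a positive $C^3$ density and $T$ is $C^3$, and $T(\mathcal O)$ is not contained in an affine hyperplane of $\mathbb R^n$.

**(A2)** For some $a\ge0$, we have $\mathbb E|X|^{2a+3}<\infty$ and $|T(x)-T(x')|\le C(1+|x|+|x'|)^a|x-x'|$ for all $x,x'$.

Both conditions hold in the following cases:

- $S=X$, where $X$ has a finite third moment and a smooth positive density on some ball.
- $X$ is a non-degenerate Gaussian vector, and the components of $T$ are polynomials that are linearly independent modulo constants.
- $S$ is a bounded non-constant scalar observed in independent additive Gaussian noise.

**Theorem 2.** *(a) Under (A1), there is $C$ such that, for all $\ell$ and $t\ge1$, every adaptive encoder with at most $t\ell$ comparisons and no readouts has, with any decoder, gap at least $e^{-Ct}$.*

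*(b) Under (A2), there are $c,C$ such that $\Delta(s,0)\le Ce^{-cs}$ for all $s\ge0$.*

*Consequently, under both conditions, $s^*(\varepsilon,0)=\Theta(\log(1/\varepsilon))$ as $\varepsilon\to0$.*

For these sources the information density has no closed form. We show that it is nevertheless strictly concave in one coordinate on some open set, and that a good code visits this set in a positive fraction of the time slots. The three lemmas are then applied to those slots. The constant in (a) comes from a compactness argument and is not explicit. The proof is in Appendix C.

### C. Emulating Digital Codes with Delay Elements

An *$(m',b)$-digitizer* $q$ applies a uniform scalar quantizer with $2^b$ cells to each of $m'$ affine functions of $X$. Here $m',b\ge1$, and the two outer cells are unbounded. Define
$$T_q=\mathbb E[T(X)\mid q(X)],\qquad e_q^2=\mathbb E|T(X)-T_q|^2,$$
$$D_q=e_q^2+\inf\{\mathbb E|T_q-Y|^2:\ I(T_q;Y)\le R\}.$$
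By orthogonality and the lossy source coding theorem [21], rate-$R$ block codes applied to the symbols $q(X_j)$ reconstruct $T(X_j)$ with average distortion approaching $D_q$. Since $I(T_q;Y)\le I(X;Y)$, the triangle inequality in $L^2$ gives
$$D_q-D(R)\le 2e_q\sqrt{D(R)}+2e_q^2.\tag{2}$$

**Theorem 3.** *There is a universal constant $C_0$ such that, for every setup of Section II, every $(m',b)$-digitizer $q$ and every $0\le p\le m'$,*
$$\Delta\big(C_0(m'-p)b+2b_q,\ p\big)\le D_q-D(R).$$
*In particular, if $X$ takes finitely many values, then $\Delta(s,0)=0$ for some finite $s$.*

The construction packs each digitized block into one analog amplitude. Many blocks are then sorted together with the encoder's lookup table, so that they share the cost of the table. The delay and the dynamic range are exponential in the length of the emulated code. The theorem thus identifies the fundamental component count, and is not a practical circuit design. The proof is in Appendix D.

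## V. Conclusions

For sources satisfying (A1) and (A2), the smallest mean-squared gap to the iDRF is exponential in the number of envelope detectors per slot, so no finite number closes it. For Gaussian tasks, each polynomial port per slot removes the cost of one active mode, up to universal constant factors.

Three questions remain open. The first is the exact leading constant, which for Gaussian tasks and linear decision trees is determined here within a factor of two. The second is the cost when delay and dynamic range are bounded, where the converses still apply but the construction does not. The third is the cost with operators of bounded degree when $p\ge r$, which our converse does not cover.

## Appendix A. Three Lemmas

### 1) A small gap forces a small variance

Suppose that $\lambda>0$ and an integrable function $\zeta$ are such that $g(x,y)=\zeta(x)-\lambda|T(x)-y|^2$ satisfies
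$$\mathbb E\,e^{g(X,y)}\le1\ \text{ for all }y,\qquad \mathbb E\,\zeta(X)=R+\lambda D(R).\tag{3}$$
Given a code with at most $e^{\ell R}$ indices, put $G=\sum_j g(X_j,Y_j)$. Let $Z$ be a function of $\mathbf X$ that determines the index. Let $\mathbb P_0$ be the law of $\mathbf X$, and for $\theta\in[0,1]$ define
$$\frac{d\mathbb P_\theta}{d\mathbb P_0}=\frac{e^{\theta G}}{\mathbb E_0[e^{\theta G}\mid Z]} .$$
The law of $Z$ is the same under every $\mathbb P_\theta$.

**Lemma 1.** *If the gap is at most $\varepsilon$, then for some $\theta\in(0,\frac12)$,*
$$\mathrm{KL}(\mathbb P_\theta\|\mathbb P_0)\le\lambda\varepsilon\ell,\qquad \mathbb E\operatorname{Var}_\theta(G\mid Z)\le3\lambda\varepsilon\ell .$$

*Proof.* Summing over the codewords and using (3) gives $\mathbb E_0e^G\le e^{\ell R}$. Also by (3), $\mathbb E_0G\ge\ell R-\lambda\varepsilon\ell$. Define
$$\psi_Z(\theta)=\ln\mathbb E_0[e^{\theta G}\mid Z]-\theta\,\mathbb E_0[G\mid Z].$$
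Jensen's inequality gives $\mathbb E\psi_Z(1)\le\lambda\varepsilon\ell$.

The function $\psi_Z$ is convex and non-negative, with $\psi_Z(0)=\psi_Z'(0+)=0$ and $\psi_Z''(\theta)=\operatorname{Var}_\theta(G\mid Z)$. Hence
$$\int_0^1(1-\theta)\,\mathbb E\operatorname{Var}_\theta(G\mid Z)\,d\theta\le\lambda\varepsilon\ell .$$
Since $\int_0^{1/2}(1-\theta)\,d\theta=3/8$, some $\theta\in(0,\frac12)$ satisfies the variance bound. For this $\theta$, convexity bounds the relative entropy given $Z$:
$$\theta\psi_Z'(\theta)-\psi_Z(\theta)\le\frac{\theta}{1-\theta}\,\psi_Z(1)\le\psi_Z(1).$$
Averaging over $Z$ completes the proof. ∎

We will transfer estimates from $\mathbb P_0$ to $\mathbb P_\theta$ by the entropy inequality: for $F\ge1$,
$$\mathbb E_\theta\ln F\le\mathrm{KL}(\mathbb P_\theta\|\mathbb P_0)+\ln\mathbb E_0F.\tag{4}$$

### 2) A variance inequality on polyhedra

Let $\sigma_1,\dots,\sigma_N$ be non-constant affine functions on a Euclidean space, with gradients $a_i$. For $0<\eta\le1$, define
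$$H(\xi)=I+\sum_i\frac{a_ia_i^{\mathsf T}}{\sigma_i(\xi)^2},\qquad M_\eta(\xi)=\big(I+\eta^2(H(\xi)-I)\big)^{-1}.\tag{5}$$

**Lemma 2.** *Let $\theta\in[0,1]$ and $K\ge1$. Suppose that, given $Z$, a random vector $\xi$ of dimension $k_Z\le k$ has density proportional to $e^{-W+\theta G}$ on a polyhedron $\mathcal P=\{\sigma_i>0\text{ for all }i\}$. Here $\mathcal P$, $W$ and $G$ may depend on $Z$. For each value of $Z$, assume one of the following:*

- *$\mathcal P$ is bounded, and $W$ and $G$ are $C^3$ near its closure.*
- *$W(\xi)=|\xi|^2/2$, and $G$ is a quadratic polynomial.*

*Assume also that*
$$-KI\preceq\nabla^2G\preceq-K^{-1}I\ \text{ and }\ \nabla^2W\preceq KI\ \text{ on }\mathcal P,\qquad \mathbb E|\nabla W(\xi)|^2\le K^2k .$$
*Then for every $\eta\in(0,1]$, with $\mu=k^{-1}\,\mathbb E\operatorname{tr}M_\eta(\xi)$,*
$$\mathbb E\operatorname{Var}(G(\xi)\mid Z)\ \ge\ \frac{\mu^4\eta^4}{4000K^{10}}\,k .$$

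*Proof.* Fix $Z$ in Steps 1 to 3.

*Step 1: a vector field tangent to the facets.* Let $B$ be the matrix with columns $b_i=\eta a_i/\sigma_i$, so that $M=M_\eta=(I+BB^{\mathsf T})^{-1}$. Both $M$ and $M^{1/2}B$ have operator norm at most one. The numbers $\tau_i=b_i^{\mathsf T}Mb_i$ lie in $[0,1]$ and sum to $\operatorname{tr}(I-M)\le k$, so $|\tau|^2\le k$. Define
$$w=M\nabla G,\qquad \beta=B^{\mathsf T}w,\qquad \Gamma=\langle\nabla G,w\rangle=|w|^2+|\beta|^2\le|\nabla G|^2 .$$
The derivative of $b_i$ in direction $u$ is $-b_i\langle b_i,u\rangle/\eta$. The Jacobian of $w$ is therefore
$$J_w=M\Big(\nabla^2G+\frac2\eta\,B\operatorname{diag}(\beta)B^{\mathsf T}\Big).$$
If $E$ denotes the symmetric matrix in parentheses, then $\operatorname{tr}(J_w^2)$ is the squared Frobenius norm of $M^{1/2}EM^{1/2}$. It follows that
$$\operatorname{div}w=\operatorname{tr}(M\nabla^2G)+\frac2\eta\langle\beta,\tau\rangle,\qquad 0\le\operatorname{tr}(J_w^2)\le2K^2k+\frac8{\eta^2}|\beta|^2 .\tag{6}$$
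With $h=K|w|+2|\beta|^2/\eta$, the operator norm bounds also give
$$\langle a_i,w\rangle=\frac{\sigma_i\beta_i}{\eta},\qquad |J_ww|\le h,\qquad |\langle a_i,J_ww\rangle|\le\frac{\sigma_ih}{\eta}.\tag{7}$$

*Step 2: integration by parts.* For a $C^1$ vector field $F$ on $\mathcal P$, put
$$\mathcal DF=\operatorname{div}F-\langle\nabla W-\theta\nabla G,F\rangle .$$
We claim that $\mathbb E[\mathcal DF\mid Z]=0$ whenever $F$, $\mathcal DF$ and all the ratios $\langle a_i,F\rangle/\sigma_i$ are bounded by a polynomial in $|\xi|$.

Choose a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$, and set
$$\chi_\delta(\xi)=\big(1-\chi(\delta|\xi|)\big)\prod_i\chi(\sigma_i(\xi)/\delta).$$
The field $\chi_\delta F$ has compact support in $\mathcal P$, so $\chi_\delta\mathcal DF+\langle\nabla\chi_\delta,F\rangle$ has conditional mean zero. The derivative of the $i$th factor of the product is supported where $\sigma_i\le2\delta$. Thus $\langle\nabla\chi_\delta,F\rangle$ has a polynomial bound that is uniform in $\delta\le1$, and it tends to zero pointwise as $\delta\to0$. All conditional moments of $\xi$ are finite, so dominated convergence proves the claim.

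*Step 3: three identities.* Direct differentiation gives
$$\mathcal Dw=\operatorname{tr}(M\nabla^2G)+\frac2\eta\langle\beta,\tau\rangle-\langle\nabla W,w\rangle+\theta\Gamma,\tag{8}$$
$$\mathcal D(Gw)=G\,\mathcal Dw+\Gamma,\tag{9}$$
$$\mathcal D\big((\mathcal Dw)w-J_ww\big)=(\mathcal Dw)^2-\operatorname{tr}(J_w^2)-w^{\mathsf T}\nabla^2(W-\theta G)\,w.\tag{10}$$
The last of these is the Bochner identity. By (6) and (7), Step 2 applies to all three fields.

Write $\gamma_Z=k^{-1}\mathbb E[\Gamma\mid Z]$. From (6) and (10),
$$\mathbb E[(\mathcal Dw)^2\mid Z]\le k\big(2K^2+8K\gamma_Z/\eta^2\big).$$
Since $\mathcal Dw$ has conditional mean zero, (9) gives $k\gamma_Z=-\operatorname{Cov}(G,\mathcal Dw\mid Z)$. By Cauchy–Schwarz,
$$\operatorname{Var}(G\mid Z)\ge k\,\phi(\gamma_Z),\qquad\text{where }\ \phi(u)=\frac{u^2}{2K^2+8Ku/\eta^2}.\tag{11}$$

*Step 4: averaging.* Let $\gamma=\mathbb E\gamma_Z$. We have $-\operatorname{tr}(M\nabla^2G)\ge K^{-1}\operatorname{tr}M$. Taking expectations in (8) and using Cauchy–Schwarz gives
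$$\frac\mu K\le\Big(\frac2\eta+K\Big)\sqrt\gamma+\gamma\le\frac{3K}\eta\sqrt\gamma+\gamma .$$
One of the last two terms is at least $\mu/(2K)$. Since $\mu\le1$, either case yields $\gamma\ge\gamma_0:=\mu^2\eta^2/(36K^4)$. The function $\phi$ is convex and increasing, so (11) implies
$$\mathbb E\operatorname{Var}(G\mid Z)\ge k\,\phi(\gamma_0)\ge\frac{k\gamma_0^2}{3K^2}=\frac{\mu^4\eta^4k}{3888K^{10}}.\qquad∎$$

### 3) A determinant estimate

**Lemma 3.** *Let $\xi$ be standard Gaussian in $\mathbb R^k$, and let $H$ be formed as in (5) from $N$ non-constant affine functions. For $0<\rho<1$,*
$$\mathbb E(\det H(\xi))^{\rho/2}\le\sum_{i=0}^k\binom Ni\Big(\frac2{1-\rho}\Big)^i .$$

*Proof.* By the Cauchy–Binet formula,
$$\det H=\sum_{\mathcal I}\frac{v_{\mathcal I}^2}{\prod_{i\in\mathcal I}\sigma_i^2}.$$
The sum runs over the sets $\mathcal I\subseteq[N]$ for which $(a_i)_{i\in\mathcal I}$ is linearly independent, and $v_{\mathcal I}$ is the volume spanned by these vectors. The empty set contributes $1$.

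Fix $\mathcal I$ and apply Gram–Schmidt to its vectors. In the resulting orthonormal coordinates, the $j$th affine function is $h_j(\xi_j+u_j)$, where $u_j$ depends only on $\xi_1,\dots,\xi_{j-1}$ and $\prod_jh_j=v_{\mathcal I}$. For every real $u$,
$$\mathbb E|\xi_j+u|^{-\rho}\le1+\frac{2}{\sqrt{2\pi}\,(1-\rho)}\le\frac2{1-\rho}.$$
Integrating the coordinates in reverse order gives
$$\mathbb E\Big(v_{\mathcal I}\Big/\prod_{i\in\mathcal I}|\sigma_i|\Big)^\rho\le\Big(\frac2{1-\rho}\Big)^{|\mathcal I|}.$$
The lemma follows because $u\mapsto u^{\rho/2}$ is subadditive. ∎

The determinant controls the trace in Lemma 2 as follows. All eigenvalues of $H$ are at least one, so for $u>0$ at most $u^{-1}\ln\det H$ of them exceed $e^u$. If $\eta^2=e^{-u}$, each of the others gives an eigenvalue of $M_\eta$ that is at least $\frac12$. Thus, in dimension $k_Z$,
$$\operatorname{tr}M_\eta\ge\frac12\Big(k_Z-\frac{\ln\det H}{u}\Big)\qquad\text{when }\eta^2=e^{-u}.\tag{12}$$

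## Appendix B. Proof of Theorem 1

After centering and an affine change of measurement coordinates, we may assume that $X$ is standard Gaussian and $T(x)=\sum_{i:\,\omega_i>0}\sqrt{\omega_i}\,x_ie_i$, with orthonormal vectors $e_i$. We call the first $r$ coordinates of each $X_j$ active.

*Proof of Converse.* Let $\varepsilon$ be the gap, and put $k=r\ell-\lfloor p\ell\rfloor\ge(r-p)\ell$. Then $L\le tk$. By adding trivial comparisons, we may assume that exactly $L$ are made.

*Step 1: the information density.* Take $\lambda=1/(2\omega)$ and
$$\zeta(x)=R+\frac12\sum_{i\le r}x_i^2+\frac1{2\omega}\sum_{i>r}\omega_ix_i^2 .$$
By (1), $\mathbb E\zeta(X)=R+\lambda D(R)$. The expectation $\mathbb Ee^{g(X,y)}$ factors over the coordinates. With $y_i=\langle y,e_i\rangle$, an active coordinate contributes
$$\sqrt{\frac{\omega_i}{2\pi\omega}}\int e^{-(\sqrt{\omega_i}x-y_i)^2/(2\omega)}\,dx=1 .$$
An inactive coordinate contributes $\exp\big(-y_i^2(\omega-\omega_i)/(2\omega^2)\big)\le1$. Any component of $y$ orthogonal to the $e_i$ only decreases the product. Hence (3) holds. In the active coordinates, the Hessian of $g(\cdot,y)$ is $-\operatorname{diag}(\omega_i/\omega-1)$, which is negative definite.

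If $\lambda\varepsilon\ell>k$, then $\varepsilon>(r-p)/\lambda$ and we are done. Assume from now on that $\lambda\varepsilon\ell\le k$.

*Step 2: conditioning on the answers.* For $v\in\{0,1\}^L$, the *run forced by $v$* is the run in which comparisons receive the answers $v$ and readouts are answered truthfully. Let $\mathcal A_v(\mathbf x)$ be the set of blocks that have the same inactive coordinates as $\mathbf x$ and give the same readout answers in this run.

This set is an affine subspace of dimension at least $k$. For the analysis, we append readouts of active coordinates until its dimension is exactly $k$. For fixed $v$, these subspaces partition the space. Given $\mathcal A_v(\mathbf X)$, the block $\mathbf X$ is standard Gaussian on that subspace, centered at its point nearest the origin. This follows by induction on the readouts, because each affine function is fixed once the earlier answers are given.

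Let $V$ be the true sequence of comparison answers, and set $Z=(V,\mathcal A_V(\mathbf X))$. Then $Z$ determines the index. Moreover, $V=v$ holds exactly when all answers in the run forced by $v$ are correct. On each subspace $\mathcal A_v$, this is a system of $L$ affine inequalities. We discard those that are constant on the subspace. The boundaries of the others have conditional probability zero.

Let $\xi$ be orthonormal coordinates on $\mathcal A_V(\mathbf X)$ about its center, and take $\theta$ from Lemma 1. Under $\mathbb P_\theta$, given $Z$, the vector $\xi$ has density proportional to $e^{-|\xi|^2/2+\theta G}$ on a polyhedron with at most $L$ constraints. By Step 1, $G$ is a quadratic in $\xi$ whose Hessian lies between two fixed negative multiples of the identity. If $\mathbf X_{\rm a}$ denotes the active coordinates, then (4) gives
$$\mathbb E_\theta|\xi|^2\le\mathbb E_\theta|\mathbf X_{\rm a}|^2\le4\big(k+\ln\mathbb E_0e^{|\mathbf X_{\rm a}|^2/4}\big)\le6r\ell\le\frac{6r}{r-p}\,k .$$
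Lemma 2 therefore applies, with $K$ depending only on the setup and $p$.

*Step 3: the trace.* Let $H_v(\mathbf x)$ be the matrix (5) formed on $\mathcal A_v(\mathbf x)$ from the non-constant comparisons of the run forced by $v$, evaluated at $\mathbf x$. Put
$$\rho=1-\frac1t,\qquad F=\sum_v(\det H_v(\mathbf X))^{\rho/2}.$$
Apply Lemma 3 conditionally on $\mathcal A_v(\mathbf X)$, for each $v$. Since $\sum_{i\le k}\binom Li\le t^k(1+1/t)^L\le(et)^k$, we obtain
$$\mathbb E_0F\le2^{tk}(2et^2)^k .$$
By (4), $\mathbb E_\theta\ln\det H_V\le\Lambda k$, where
$$\Lambda=\frac{2t}{t-1}\big(1+t\ln2+\ln(2et^2)\big)\le2t\ln2+4\ln t+C .$$
Use (12) with $u=\Lambda+1$. This gives
$$\mu\ge\frac1{2(\Lambda+1)}\ge\frac ct,\qquad \eta^4=e^{-2\Lambda-2}\ge c\,t^{-8}16^{-t}.$$
Lemmas 1 and 2 now yield
$$3\lambda\varepsilon\ell\ \ge\ \mathbb E\operatorname{Var}_\theta(G\mid Z)\ \ge\ c\,t^{-12}16^{-t}(r-p)\ell .$$
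This proves (a). The lower bound in (b) follows because an $(s,p)$-network is simulated with $L\le(s+b_q)\ell$. ∎

*Proof of Achievability.* Let $q$ quantize each of the $r$ active coordinates by dividing $[-2\sqrt b,2\sqrt b]$ into $2^b$ equal cells and extending the outer cells to infinity. The mean-squared error per coordinate is $O(b4^{-b})$, including the tails. Hence
$$e_q^2\le\sum_{i>r}\omega_i+Cb4^{-b}.$$
The vector $T_q$ has $r$ independent components, with variances at most $\omega_1,\dots,\omega_r$. Among sources of a given variance, the Gaussian has the largest distortion-rate function [21]. Allocating rate $\frac12\ln(\omega_i/\omega)$ to component $i$ therefore gives
$$D_q\le e_q^2+r\omega\le D(R)+Cb4^{-b}.$$
A gap of $\varepsilon$ is thus reached with $b=(\frac12+o(1))\log_2(1/\varepsilon)$.

Theorem 3 with $m'=r$ gives the upper bound in (b). Taking $p=r$ and letting $b\to\infty$ gives (c). Finally, a linear decision tree computes $q$ with $rb$ comparisons per slot, which proves the factor-of-two statements in Sections III and V. ∎

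## Appendix C. Proof of Theorem 2

*Proof of Converse.* Suppose that (a) fails. Then for each integer $\nu\ge1$ there is a code with blocklength $\ell_\nu$, at most $t_\nu\ell_\nu$ comparisons and gap at most $\varepsilon_\nu=e^{-\nu t_\nu}$, where $t_\nu\ge1$.

*Step 1: a limiting test channel.* Let $\pi_\nu$ be the law of $(X_J,Y_J)$, where $J$ is independent and uniform on $[\ell_\nu]$. The usual source coding converse shows that, under $\pi_\nu$,
$$I(X;Y)\le R,\qquad \mathbb E|T(X)-Y|^2\le D(R)+\varepsilon_\nu .$$
The laws of $(X,T(X),Y)$ are tight, and the joint law of their first two entries is fixed. Along a subsequence, they converge weakly to the law of $(X,T(X),Y)$ under some $\pi$. By lower semicontinuity, $\pi$ satisfies $I(X;Y)\le R$ and $\mathbb E|T(X)-Y|^2\le D(R)$. Let $Q$ be the law of $Y$ under $\pi$.

We have $D(R)>0$. Otherwise $I(X;T(X))\le R$, which forces $T(X)$ to be discrete. But by (A1), some component of $T$ has a non-vanishing partial derivative on a box in $\mathcal O$, so the law of $T(X)$ has a non-atomic part.

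The function $D(\cdot)$ is finite, convex and non-increasing, and it tends to zero at infinity. It therefore has a supporting line at $R$ with some slope $-1/\lambda<0$. That is,
$$R'+\lambda D(R')\ge R+\lambda D(R)\qquad\text{for all }R'\ge0.\tag{13}$$
In particular $D(0)>D(R)$, so $Q$ is not a point mass.

*Step 2: the optimality conditions.* These are standard [13], and we include the short derivation. For a probability measure $Q'$, define
$$\zeta_{Q'}(x)=-\ln\int e^{-\lambda|T(x)-y|^2}Q'(dy),\qquad \Pi_{Q'}(dy\mid x)=e^{\zeta_{Q'}(x)-\lambda|T(x)-y|^2}Q'(dy).$$
Under the channel $\Pi_{Q'}$, we have $I(X;Y)\le\mathbb E\,\mathrm{KL}(\Pi_{Q'}(\cdot|X)\|Q')$. Hence $I(X;Y)+\lambda\mathbb E|T(X)-Y|^2\le\mathbb E\zeta_{Q'}(X)$, and (13) gives
$$\mathbb E\zeta_{Q'}(X)\ge R+\lambda D(R).$$
On the other hand,
$$R+\lambda D(R)\ge I_\pi(X;Y)+\lambda\mathbb E_\pi|T(X)-Y|^2=\mathbb E\zeta_Q(X)+\mathbb E\,\mathrm{KL}\big(\pi(\cdot|X)\,\|\,\Pi_Q(\cdot|X)\big).$$
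So $Q$ minimizes $\mathbb E\zeta_{Q'}(X)$, the minimum is $R+\lambda D(R)$, and
$$\pi(dx,dy)=e^{g(x,y)}P_X(dx)\,Q(dy),\qquad\text{where } g(x,y)=\zeta_Q(x)-\lambda|T(x)-y|^2 .$$
Mixing $Q$ with a point mass of weight $h$ at any $y$ gives $\mathbb E\ln\big(1+h(e^{g(X,y)}-1)\big)\le0$. Divide by $h$ and let $h\downarrow0$. Monotone convergence gives $\mathbb Ee^{g(X,y)}\le1$, so (3) holds.

*Step 3: local strict concavity.* The Gaussian kernel has bounded derivatives of every order. Thus $g$ is $C^3$ on $\mathcal O\times\mathbb R^n$, and we may differentiate the identity $\int e^{g(x,y)}Q(dy)=1$ twice in a coordinate $x_i$. This gives
$$\int(\partial_i^2g)\,e^g\,dQ=-\int(\partial_ig)^2e^g\,dQ\qquad\text{on }\mathcal O.\tag{14}$$
Take distinct $y,y'$ in the support of $Q$. Up to an additive constant, $g(x,y)-g(x,y')$ equals $2\lambda\langle T(x),y-y'\rangle$, which is non-constant on $\mathcal O$ by (A1). Hence the right side of (14) is negative at some $x_0\in\mathcal O$ for some $i$, which we relabel as $i=1$. It follows that $\partial_1^2g(x_0,y_0)<0$ for some $y_0$ in the support of $Q$.

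Let $f_X$ be the density of $X$ on $\mathcal O$. By continuity, there are a bounded open box $\mathcal B\ni x_0$ with closure in $\mathcal O$, an open ball $\mathcal Y\ni y_0$, and a constant $K\ge1$ with three properties:

- $-K\le\partial_1^2g\le-1/K$ on $\mathcal B\times\mathcal Y$.
- $|\partial_1\ln f_X|\le K$ and $|\partial_1^2\ln f_X|\le K$ on $\mathcal B$.
- Given that $X\in\mathcal B$ and given its other coordinates, the first coordinate of $X$ has density at most $K$ times the standard normal density.

We have $\pi(\mathcal B\times\mathcal Y)>0$. Since this set is open, there is $\alpha>0$ such that $\pi_\nu(\mathcal B\times\mathcal Y)\ge\alpha$ for all large $\nu$ in the subsequence. Fix such a $\nu$ with $\lambda\varepsilon_\nu\le1$, and drop it from the notation. No constant below depends on $\nu$.

*Step 4: conditioning.* We may assume that exactly $L\le t\ell$ comparisons are made. Let $V$ be their answers, and set
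$$\mathcal J=\{j:\ X_j\in\mathcal B,\ Y_j\in\mathcal Y\}.$$
Let $\xi$ list the first coordinates of the vectors $X_j$, $j\in\mathcal J$. Let $Z$ consist of $V$, $\mathcal J$ and all remaining coordinates of $\mathbf X$.

Given $Z$, the estimates $Y_j$ are fixed. The only constraints on $\xi$ are the $L$ comparisons and the $2|\mathcal J|$ interval constraints from $\mathcal B$. Take $\theta$ from Lemma 1. Under $\mathbb P_\theta$, given $Z$, the vector $\xi$ has density proportional to $e^{-W+\theta G}$ on this bounded polyhedron, where $W=-\sum_{j\in\mathcal J}\ln f_X(X_j)$. The Hessians of $W$ and $G$ are diagonal, so Lemma 2 applies with $k=\ell$ and $k_Z=|\mathcal J|$. Tilting preserves the law of $Z$, so $\mathbb E_\theta|\mathcal J|\ge\alpha\ell$.

*Step 5: the trace.* For $v\in\{0,1\}^L$ and $\mathcal I\subseteq[\ell]$, consider the comparisons along $v$ and the interval constraints for $j\in\mathcal I$. Regard them as functions of the first coordinates of $X_j$, $j\in\mathcal I$, and discard the constant ones. Let $H_{v,\mathcal I}$ be the resulting matrix (5), with determinant one if $\mathcal I$ is empty. Put
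$$F=\sum_{v,\mathcal I}\mathbf 1\{X_j\in\mathcal B\text{ for all }j\in\mathcal I\}\,(\det H_{v,\mathcal I}(\mathbf X))^{1/4}.$$
In each term, condition on the other coordinates. The density bound in Step 3 and Lemma 3 with $\rho=\frac12$ give
$$\mathbb E_0F\le2^{L+\ell}K^\ell\,5^{L+2\ell}.$$
By (4), $\mathbb E_\theta\ln\det H_{V,\mathcal J}\le C_1t\ell$ for a constant $C_1$. Using (12) with $u=2C_1t/\alpha$ gives $\mu\ge\alpha/4$. Lemmas 1 and 2 then yield
$$3\lambda e^{-\nu t}\ \ge\ \frac{(\alpha/4)^4}{4000K^{10}}\,e^{-4C_1t/\alpha}.$$
Since $t\ge1$, this is false for large $\nu$. The contradiction proves (a). ∎

*Proof of Achievability.* Let $q$ quantize each of the $m$ coordinates by dividing $[-2^{b/2},2^{b/2}]$ into $2^b$ equal cells and extending the outer cells to infinity. Let $X'$ be the vector of midpoints of the corresponding cells before extension. Then $|X'|\le|X|+\sqrt m$ always, and $|X-X'|\le\sqrt m\,2^{-b/2}$ whenever $|X|\le2^{b/2}$. By (A2),
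$$e_q^2\le\mathbb E|T(X)-T(X')|^2\le C2^{-b}+C\,\mathbb E\big[(1+|X|)^{2a+2}\,\mathbf 1\{|X|>2^{b/2}\}\big]\le C2^{-b/2}.$$
Theorem 3 and (2) give $\Delta(C_0mb+2b_q,0)\le C2^{-b/4}$ for every $b\ge1$. Since $\Delta(\cdot,0)$ is bounded and non-increasing, (b) follows. The last assertion of the theorem combines (b) with (a) at $t=s+b_q$. ∎

## Appendix D. Proof of Theorem 3

For $h>0$, two envelope detectors compute
$$\operatorname{step}_h(u)=\frac{(u+h)_+-u_+}{h},$$
which equals $1$ for $u\ge0$ and $0$ for $u\le-h$. One detector multiplies a bit $\beta\in\{0,1\}$ by a signal $z$ with $|z|\le A$, because
$$\beta z=(z+2A\beta-A)_+-A\beta .$$
Applied to a difference of two bounded signals, this identity exchanges them under the control of a bit, using one detector.

We also use the theorem of Ajtai, Komlós and Szemerédi [18]: for every $N\ge2$, a fixed sequence of $O(N\log N)$ compare-and-exchange operations sorts every list of $N$ numbers.

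**Lemma 4.** *Let $N\ge2$ and $f:\{0,\dots,N-1\}\to\mathbb R$. There is a network with at most $C_2N\log_2N$ envelope detectors and no polynomial operators that maps every $(u_1,\dots,u_N)\in\{0,\dots,N-1\}^N$ to $(f(u_1),\dots,f(u_N))$. The constant $C_2$ is universal.*

*Proof.* Form $2N$ records, each with a key and a value.

- For each $u\in\{0,\dots,N-1\}$, a table record has key $2u$ and value $f(u)-f(u-1)$, where $f(-1)=0$.
- For each input $u_i$, a query record has key $2u_i+1$ and value $0$.

Sort the records by key with a sorting network. The keys are integers, so each exchange bit is computed exactly by $\operatorname{step}_1$. Two more detectors exchange the keys and the values.

After sorting, query $i$ is preceded by exactly the table records with $u\le u_i$. The sum of the values up to its position is therefore $f(u_i)$. All prefix sums are computed by linear combiners. Now pass these sums through the exchanges in reverse order, reusing the exchange bits. This delivers $f(u_i)$ to the original position of query $i$.

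All signals are bounded in terms of $N$ and $f$. Each compare-and-exchange operation uses five detectors in total. ∎

Fix a digital code of length $\ell_0$ with $\kappa^{n_q\ell_0}$ indices that acts on the symbols $q(X_j)$ and has distortion as close to $D_q$ as desired. Put $N=2^{m'b\ell_0}$, and identify an input of the code with an integer $u\in\{0,\dots,N-1\}$. Write the output index as $n_q\ell_0$ symbols in $\{0,\dots,\kappa-1\}$. Let $f(u)$ be the integer whose $b_q\ell_0$ binary digits list these symbols. We emulate the code in four steps.

*Step 1: computing $f$ with envelope detectors.* After rescaling, each scalar quantizer maps $z$ to $\lfloor z\rfloor$, clipped to $[0,2^b-1]$. The binary digits of this number, from the most significant down, are
$$d_i=\mathbf 1\Big\{z-\sum_{i'>i}2^{i'}d_{i'}-2^i\ge0\Big\}.\tag{15}$$
Replace each indicator by $\operatorname{step}_h$. This takes $2m'b$ detectors per slot. For each fixed input, all digits are exact once $h$ is small enough. The probability of any error in a fixed finite collection of blocks therefore tends to zero as $h\to0$.

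The integer $u$ of a block is a linear combination of its digits. Collect $N$ blocks and apply Lemma 4. The lookup costs
$$\frac{C_2N\log_2N}{N\ell_0}=C_2m'b$$
detectors per slot, whatever the value of $\ell_0$.

*Step 2: computing $f$ with a polynomial operator.* Alternatively, regard $f(u)$ as a function of the $m'\ell_0$ real inputs of the scalar quantizers. It is constant on each of $N$ disjoint cells. Choose compact subsets of these cells with total probability as close to one as desired. The function is continuous on their union, so by the Stone–Weierstrass theorem a polynomial approximates it there to within $\frac14$. This uses $m'$ ports per slot and no detectors.

*Step 3: feeding the ADCs.* Suppose a signal lies within $\frac14$ of the integer $f(u)$. Run the recursion (15) with $\operatorname{step}_{1/2}(\,\cdot+\frac14)$ in place of the indicator. This recovers the binary digits of $f(u)$ exactly, using $2b_q$ detectors per slot. Linear combiners then form the $n_q\ell_0$ symbols, and ADCs with half-integer thresholds read them without error.

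The original decoder is applied to each block. Its outputs lie in a finite set, and $\mathbb E|T(X)|^2<\infty$. The distortion therefore converges to that of the digital code as the error probability in Step 1 or Step 2 tends to zero.

*Step 4: time sharing.* Choose a rational number $\alpha\in[0,p/m']$ with $1-\alpha\le2(1-p/m')$. Use Step 2 in a fraction $\alpha$ of the slots and Step 1 in the rest. The resulting network has at most $p$ ports per slot, and at most
$$(1-\alpha)(C_2+2)m'b+2b_q\ \le\ C_0(m'-p)b+2b_q$$
detectors per slot, where $C_0=2(C_2+2)$. This proves the bound in the theorem.

If $X$ takes finitely many values, choose a digitizer that separates them. Then $e_q=0$, and (2) gives $\Delta(C_0m'b+2b_q,0)=0$. ∎
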